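\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\opt}{\mathbf{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\area}{\mathrm{area}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{claim}{Claim}
\newtheorem*{defn}{Definition}
\newtheorem*{rmk}{Remark}

\title{Agnostically Learning an Intersection of Half Spaces\\ to Nearly Optimal Error in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}\label{IntroSec}

Let $\gamma$ be the standard Gaussian measure on $\R^n$, with density $\varphi$. The Gaussian counterpart of average sensitivity is the surface area
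$$
\Gamma(A):=\int_{\partial A}\varphi .
$$
Nazarov (see \cite{kos}) proved that $\Gamma(A)=O(\sqrt{\log k})$ when $A$ is an intersection of $k$ halfspaces, and Kane \cite{kane} proved the corresponding bound on the hypercube. The main use of these bounds is in agnostic learning. Here we receive independent examples $(x,y)$, with $x\sim\gamma$ and an arbitrary label $y\in\{0,1\}$. We must compete with $\opt$, the infimum of $\pr(\one_K(x)\neq y)$ over all intersections $K$ of at most $k$ halfspaces. Polynomial regression \cite{kkms} reaches error $\opt+\epsilon$ in time $n^{\tilde O(\log(k)/\epsilon^2)}$ \cite{kos,psw}.

This guarantee is weakest when the data are nearly clean. To get within a constant factor of $\opt$ one needs $\epsilon\approx\opt$, and the time is then exponential in $1/\opt$. For a single halfspace this can be avoided. Awasthi, Balcan and Long \cite{abl} obtained error $O(\opt)+\epsilon$ in polynomial time, and Daniely \cite{daniely} obtained $(1+\mu)\opt+\epsilon$ for every fixed $\mu>0$. Both results concern halfspaces through the origin; see \cite{dks} for general ones.

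For intersections, the known robust algorithms give up the logarithmic dependence on $k$. Diakonikolas, Kane and Stewart \cite{dks} reach error $\poly(k)\opt^{\Omega(1)}$. The algorithm of \cite{dikz} reaches $k\,\tilde O(\opt)+\epsilon$ in time $\poly(n)2^{\poly(k/\epsilon)}$. The closest work is that of Diakonikolas, Kane and Ma \cite{dkm}, who give quasi-polynomial approximation schemes for multi-index models. These use polynomial approximations whose degree grows quickly with the number of relevant directions. We show that the exponent can be polylogarithmic in both $k$ and $1/\epsilon$, with an approximation factor arbitrarily close to $1$.

\begin{thm}\label{mainThm}
Let $n\geq 2$, $k\geq 1$ and $\epsilon,\mu\in(0,1/2)$. There is an algorithm which, given independent examples from any distribution on $\R^n\times\{0,1\}$ with marginal $\gamma$, runs in time
$$
n^{(\log(k/\epsilon)/\mu)^{O(1)}}
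$$
and with probability at least $9/10$ returns a hypothesis $h$ with
$$
\pr(h(x)\neq y)\leq (1+\mu)\opt+\epsilon .
$$
\end{thm}

\begin{rmk}
For statistical query algorithms, the exponent must be polynomial in both $1/\mu$ and $\log k$. Taking $\mu=\epsilon$ gives error $\opt+2\epsilon$. This requires complexity $n^{\Omega(1/\epsilon^2)}$ already for $k=1$ \cite{dkpz}, and $n^{\tilde\Omega(\log k)}$ already for constant $\epsilon$ \cite{hssv}.

We have not optimized the polynomial in the exponent, and $h$ need not be an intersection of halfspaces. We do not know whether Theorem \ref{mainThm} holds on the hypercube.
\end{rmk}

The algorithm repeatedly subdivides the part of space where the label is still uncertain. After a few rounds, the positive points of a cell form a polytope of tiny measure, about which Nazarov's bound says nothing useful. We need a bound that is nearly proportional to the measure. A thin slab shows that none holds in general, but thinness turns out to be the only obstruction.

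\begin{defn}
The \emph{depth} of a convex set $Q$ of positive measure is the distance from its barycenter $\E[x\mid x\in Q]$ to its boundary.
\end{defn}

\begin{thm}\label{areaThm}
Let $Q$ be an intersection of at most $k$ halfspaces, where $k\geq2$, of depth at least $w$. Then
$$
\Gamma(Q)=O\left(\gamma(Q)\log\left(\frac{e}{\gamma(Q)}\right)\frac{\log k}{w}\right).
$$
\end{thm}

This is tight up to constants for the cubes $[-w,w]^{k/2}$ with $w=\Theta(\sqrt{\log k})$ and measure at most $1/2$. For these, $\Gamma/\gamma=\Theta(k\varphi(w))$ and $\log(1/\gamma)=\Theta(k\varphi(w)/w)$.

Write $Q_t$ for the set of points whose ball of radius $t$ lies in $Q$. For a polytope, $Q_t$ is obtained by moving each defining hyperplane inward by $t$. Theorem \ref{areaThm} is the limit as $t\to0$ of the following statement.

\begin{prop}\label{mainProp}
There is an absolute constant $c_0>0$ so that the following holds. Let $Q$ be as in Theorem \ref{areaThm}, with $\gamma(Q)\geq e^{-d}$ and $d\geq1$. Then for $0\leq t\leq c_0w/\log k$,
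$$
\gamma(Q_t)\geq\gamma(Q)\exp\left(-O(td\log(k)/w)\right).
$$
\end{prop}

\section{Proofs of the Surface Area Bounds}\label{mainSec}

A \emph{polytope} is a finite intersection of halfspaces $a_j\cdot x\leq b_j$, where the $a_j$ are distinct unit vectors. For a piece $S$ of a hypersurface we write $\area(S)=\int_S\varphi$. For $0<\sigma<1$ and $\rho=\sqrt{1-\sigma^2}$, the noise operator is
$$
T_\sigma f(x)=\E_{Z\sim\gamma}[f(\rho x+\sigma Z)].
$$
It is self-adjoint, and it multiplies the Hermite coefficients of degree $i$ by $\rho^i$. We use three standard facts.
\begin{enumerate}
\item[(A)] For a polytope $Q$, the function $t\mapsto\gamma(Q_t)$ is log-concave \cite{prekopa}.
\item[(B)] Let $D$ be convex with $\gamma(D)>0$. Conditioned on $x\in D$, the variance of $e\cdot x$ is at most $1$ for every unit vector $e$ \cite{bl}. Moreover, for every polytope $A$ we have $\min(\gamma(D\cap A),\gamma(D\setminus A))=O(\area(\partial A\cap\mathrm{int}\,D))$ \cite{bakry}.
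\item[(C)] If $A$ is a Boolean combination of finitely many halfspaces, then $\E|\one_A-T_\sigma\one_A|=O(\sigma\Gamma(A))$ \cite{ledoux}.
\end{enumerate}
We also need the Gaussian level-one inequality, whose Boolean form drives the proof in \cite{kane}.

\begin{lem}\label{levelLem}
If $S:\R^n\to[0,1]$ has mean $p>0$, then $|\E[S(x)x]|\leq p\sqrt{2\log(1/p)}$. This bound is a concave function of $p$.
\end{lem}
\begin{proof}
Let $v=\E[S(x)x]/p$. By Jensen's inequality, $e^{|v|^2}\leq\E[S(x)e^{v\cdot x}]/p\leq e^{|v|^2/2}/p$. Concavity follows by differentiating twice.
\end{proof}

To prove Proposition \ref{mainProp}, we first show that a slightly shrunken copy of $Q$ still has measure $e^{-O(d)}$, and then interpolate using (A). Like Nazarov, we classify points by their nearest point on a polytope. His argument uses only the facets, while ours uses faces of every codimension.

\begin{proof}[Proof of Proposition \ref{mainProp}]
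Let $c$ be the barycenter of $Q$. Then $b_j-a_j\cdot c\geq w$ for all $j$, and $|c|\leq\sqrt{2d}$ by Lemma \ref{levelLem}. Put $\tau=4c_0/\log k\leq 1$ and $s=\tau w/2$, so that $c$ is an interior point of $Q_s$.

Let $\pi(x)$ be the point of $Q_s$ nearest to $x$, and let $u(x)=x-\pi(x)$. The point $\pi(x)$ lies in the relative interior of a unique face of $Q_s$. Let $r(x)$ be the codimension of this face and $U(x)$ the subspace orthogonal to it. Then $U(x)$ is spanned by $r(x)$ of the $a_j$. Also $u(x)=\sum_j\alpha_ja_j\in U(x)$, where $\alpha_j\geq0$ and the sum runs over the constraints of $Q_s$ that are tight at $\pi(x)$. For $\beta>0$ define
$$
\Phi_\beta(x)=\pi(x)+\beta u(x).
$$
This map preserves $\pi(x)$, so it is injective. On the points attached to a given face of codimension $r$, it is affine with determinant $\beta^r$.

There are at most $k^r$ subspaces spanned by $r$ of the $a_j$. By Gaussian concentration and a union bound, there are numbers $S_r\geq\sqrt{2d}$ with $S_r^2=O(r\log k+d)$ so that, outside a set of measure $e^{-d}/4$, the projection of $x$ onto every such subspace has length at most $S_r$, for all $r$ at once. Let $G_r$ consist of the $x\in Q$ outside this set that have $r(x)=r$.

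\begin{claim}
If $x\in G_r$ and $0<\beta\leq2$, then $\varphi(\Phi_\beta(x))\geq e^{-(r+d)/10}\varphi(x)$.
\end{claim}
\begin{proof}
Write $u=u(x)$. Since $x\in Q$,
$$
|u|^2=u\cdot(x-\pi(x))=\sum_j\alpha_j(a_j\cdot x-b_j+s)\leq s\sum_j\alpha_j .
$$
On the other hand,
$$
u\cdot(x-c)\geq u\cdot(\pi(x)-c)=\sum_j\alpha_j(b_j-s-a_j\cdot c)\geq\frac w2\sum_j\alpha_j .
$$
Hence $|u|^2\leq\tau\,u\cdot(x-c)\leq2\tau S_r|u|$, and so $|u|\leq2\tau S_r$. It follows that
$$
\frac{|\Phi_\beta(x)|^2-|x|^2}{2}\leq|u\cdot x|+\frac{|u|^2}{2}\leq4\tau S_r^2 .
$$
This is at most $(r+d)/10$ if $c_0$ is small enough.
\end{proof}

Taking $\beta=2$ gives
$$
1\geq\gamma(\Phi_2(G_r))\geq2^re^{-(r+d)/10}\gamma(G_r).
$$
Thus $\gamma(G_r)\leq e^{-r/2}$ for $r>10d$, and these sets have total measure less than $e^{-d}/4$. The union of the $G_r$ with $r\leq10d$ therefore has measure at least $e^{-d}/2$.

For $x\in Q$, the point $\Phi_{1/2}(x)$ is the midpoint of a point of $Q$ and a point of $Q_s$, so it lies in $Q_{s/2}$. Taking $\beta=1/2$, we obtain
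$$
\gamma(Q_{s/2})\geq2^{-10d}e^{-1.1d}e^{-d}/2\geq e^{-10d}.
$$
By (A), $\gamma(Q_t)\geq\gamma(Q)e^{-20dt/s}$ for all $t\leq s/2=c_0w/\log k$.
\end{proof}

Theorem \ref{areaThm} will be used in cells where positive points are rare. For cells where negative points are rare we need the next lemma. It is the Gaussian form of the argument of \cite{kane}, carried out inside a second polytope.

\begin{lem}\label{outsideLem}
Let $C$ be a polytope, and let $K$ be an intersection of at most $k$ halfspaces with $\gamma(K)>0$. Let $q=\gamma(C\setminus K)>0$ and $\lambda>0$. Then for some $t\in[0,\lambda]$,
$$
\Gamma(C_t\setminus K)=O\left(q/\lambda+q\sqrt{\log(ek/q)}\right).
$$
\end{lem}
\begin{proof}
The coarea formula gives $\int_0^\lambda\area(\partial C_t\setminus K)\,dt\leq q$. Choose a generic $t$ with $\area(\partial C_t\setminus K)\leq2q/\lambda$. It remains to bound $\area(\partial K\cap C_t)$.

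Let $\ell_j(x)=a_j\cdot x-b_j\leq 0$ be the constraints of $K$, and let $F_j$ be its facets. Let $D_j$ be the set of $x\in C_t$ with $\ell_j(x)=\max_i\ell_i(x)>0$, and let $\nu$ be its outward normal. The divergence theorem gives
$$
\E[\one_{D_j}(x)\,a_j\cdot x]=-\int_{\partial D_j}(a_j\cdot\nu)\varphi .
$$
On $F_j\cap C_t$ we have $\nu=-a_j$. On the interface with $D_i$, the vector $\nu$ is a positive multiple of $a_i-a_j$, so $a_j\cdot\nu\leq0$. Therefore
$$
\area(F_j\cap C_t)\leq\E[\one_{D_j}(x)\,a_j\cdot x]+\area(\partial C_t\cap D_j).
$$
Now sum over $j$. The $D_j$ have disjoint interiors and total measure at most $q$. By Lemma \ref{levelLem} and concavity, the first terms add up to $O(q\sqrt{\log(ek/q)})$. The second terms add up to at most $2q/\lambda$.
\end{proof}

\section{Learning Theory Application}\label{AppSec}

The algorithm grows a decision tree. As in \cite{abl,daniely}, it concentrates on the region where the label is uncertain, and as in \cite{daniely}, it finishes with polynomial regression. At each node one of three things will be possible. If the positive points form a thin set, we find the thin direction and condition on it. If they do not and the noise is very low, we locate the facets and cut along them. Otherwise, the error of polynomial regression is small compared with the noise.

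After rescaling $\epsilon$ and $\mu$, it suffices to reach error $(1+2\mu)\opt+\epsilon$ under the assumption $\mu\geq\epsilon$. Let $L$ be a sufficiently large constant multiple of $\log(k/\epsilon)$, rounded to an integer. In particular, $L$ exceeds any absolute constant that we need, and $k(L/\mu)^{100}\leq e^L$. Set
$$
m=e^L,\quad R=L^2,\quad \xi=e^{-3L^3},\quad w=\frac{\mu}{L},\quad \lambda=\frac{w}{L^4},\quad \theta=\frac{\lambda}{L^3},\quad \sigma=\frac{\theta^2\lambda}{L^5}=\frac{\mu^3}{L^{26}}.
$$
Here $R$ will be the depth of the tree, and $m$ will bound the number of halfspaces in every polytope that appears. Implied constants are absolute. \emph{With high probability} means except with probability $O(\exp(-L^{20}/\mu^2))$.

\begin{defn}
A \emph{node} consists of a Euclidean space of dimension at most $n$, a source of examples $(x,y)$ with $x$ a standard Gaussian in this space, and an explicit polytope $C$. The error of a hypothesis at the node is $\err_C(h)=\pr(x\in C,\ h(x)\neq y)$.
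\end{defn}

In the analysis, each node also carries an unknown intersection $K$ of at most $k$ halfspaces. We write
$$
P=C\cap K,\qquad p=\gamma(P),\qquad q=\gamma(C\setminus K),\qquad \delta=\min(p,q),\qquad \eta=\err_C(\one_K).
$$
We let $f(x)=\one_C(x)\pr(y=1\mid x)$ and $Y=\E[f]$, so that $\E|f-\one_P|=\eta$. We call $P$ \emph{thin} if some slab of width $10w$ meets $P$ in measure at least $0.8p$.

Two routines are available at every node, each in time $n^{\poly(L/\mu)}$. The first is $L^1$ polynomial regression \cite{kkms}, run on the examples that fall in $C$ with degree $\lceil 6L^3/\sigma^6\rceil$. With high probability it returns an $h$ with
\begin{equation}\label{regEqn}
\err_C(h)\leq\E\left[\one_C(x)\,|u(x)-y|\right]+O(\xi)
\end{equation}
for every polynomial $u$ of that degree.

The second estimates the gradient of $g=T_sf$, for $s\in\{w,\sigma\}$. We estimate the Hermite coefficients of $f$ up to degree $O(L^3/s^2)$ from examples. Since $\E|\nabla u|^2=\sum_\alpha|\alpha|\hat u(\alpha)^2$, this gives with high probability an explicit polynomial $\tilde g$ with $\E|\nabla\tilde g-\nabla g|^2\leq\xi^2$. We will also use the identity
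\begin{equation}\label{gradEqn}
\nabla T_sf(x)=\frac{\rho}{s}\,\E[f(\rho x+sZ)Z],\qquad \rho=\sqrt{1-s^2}.
\end{equation}
Any routine that needs examples from an event of probability below $\xi$ may give up and return a trivial answer. This affects none of our guarantees.

\subsection*{Finding a thin direction}

We use a normalized version of the gradient outer product matrix; see \cite{dkktz} for the use of such matrices in agnostic learning. Take $g=T_wf$, and estimate
$$
G=\E\left[\nabla\tilde g\,(\nabla\tilde g)^T/|\nabla\tilde g|\right]
$$
to within $\xi$ in operator norm. Let $W$ be the span of the top $\lceil L^3/w^2\rceil$ eigenvectors of the estimate, or the whole space if its dimension is smaller. For $z\in W$, let $p(z)$ be the Gaussian measure in $W^\perp$ of the slice $\{x\in W^\perp:z+x\in P\}$. Thus $\E[p(z)]=p$. The next lemma tolerates even more noise than signal.

\begin{lem}\label{thinLem}
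Suppose that $P$ is thin, $p\geq e^{-L^2}$, $\E[f\one_P]\geq p/2$ and $Y\leq2p/\mu$. Then with high probability $\E\sqrt{p(z)}\leq0.6\sqrt p$.
\end{lem}
\begin{proof}
By \eqref{gradEqn} and Lemma \ref{levelLem}, $|\nabla g|\leq w^{-1}g\sqrt{2\log(1/g)}$ pointwise. Since $\E[g]=Y\geq p/2$, concavity gives $\mathrm{tr}\,G=\E|\nabla\tilde g|=O(YL/w)$. For a unit vector $e\perp W$, the Cauchy--Schwarz inequality gives
$$
(\E|\partial_e\tilde g|)^2\leq(\mathrm{tr}\,G)(e^TGe)\leq(\mathrm{tr}\,G)\left(\frac{w^2\,\mathrm{tr}\,G}{L^3}+2\xi\right)=O(Y^2/L).
$$
Hence $\E|\partial_eg|\leq Y$.

Let $|u\cdot x-t|\leq5w$, with $|u|=1$, be the slab that makes $P$ thin. Write $u=u_W+\kappa e$, with $u_W\in W$, $\kappa\geq0$ and $e\perp W$ a unit vector (omitting the last term if $u\in W$). We first show that $\kappa=O(1/L)$.

The integral of $f$ over the slab is at least $p/2-0.2p$. As $T_w$ is self-adjoint, the integral of $g$ over the slab $|u\cdot x-\rho t|\leq7w$ is at least $p/4$. If $\kappa>0$, this second slab meets each line in direction $e$ in an interval of length $14w/\kappa$. Every smooth $\psi\geq0$ on the Gaussian line satisfies
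$$
\psi(s)\varphi(s)\leq\psi(0)\varphi(0)+\E|\psi'|=O(\E[\psi]+\E|\psi'|),
$$
where we used $\psi(0)\leq\int_0^1(\psi+|\psi'|)$. Applying this on each line gives
$$
p/4\leq O(w/\kappa)\,(\E[g]+\E|\partial_eg|)=O\left(\frac{wp}{\kappa\mu}\right),
$$
and so $\kappa=O(1/L)$.

By (B), $e\cdot x$ is within $4$ of its conditional mean on at least $15/16$ of $P$. Hence some slab $\Sigma=\{|u_W\cdot x-t'|\leq5w+4\kappa\}$ meets $P$ in measure at least $0.7p$. This slab depends only on the component of $x$ in $W$, and $\gamma(\Sigma)=O(1/L)$. Applying Cauchy--Schwarz inside and outside $\Sigma$,
$$
\E\sqrt{p(z)}\leq\sqrt{\gamma(\Sigma)p}+\sqrt{0.3p}\leq0.6\sqrt p.
$$
\end{proof}

\subsection*{Finding the facets}

Now take $g=T_\sigma f$ and $J=\lceil k/\sigma^2\rceil$. We build a polytope $H$ in three steps.
\begin{enumerate}
\item For each of the two labels, draw $J$ examples $x_0\in C$ with that label. Replace each $x_0$ by $x=\rho x_0+\sigma Z$, with a fresh $Z\sim\gamma$. Call these $2J$ points \emph{anchors}.
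\item For each anchor $x$ with $\nabla\tilde g(x)\neq0$, let $v=-\nabla\tilde g(x)/|\nabla\tilde g(x)|$. Add to a list all halfspaces $\{x':v\cdot x'\leq t\}$ with $t$ a multiple of $\lambda/8$ and $|t|\leq L^2+1$. Keep repetitions, and let $M=O(JL^2/\lambda)$ be the length of the list.
\item Let $N(x)$ be the number of entries of the current list that exclude $x$. The \emph{cost} of an entry $I$ is $\E[f(x)\one_{x\notin I}/N(x)]$. While some entry costs more than $Y/(LM)$, delete one such entry and recompute the costs. Let $H$ be the intersection of the entries that remain.
\end{enumerate}
In the last step, the costs and $Y$ are estimated to within $\xi$ from fresh examples.

\begin{lem}\label{facetLem}
Suppose that $\delta\geq e^{-2L^2}$, $\eta\leq\sigma^2\delta$ and $\gamma(P_\lambda)\geq p/2$. Then with high probability
$$
\gamma(P\setminus H)=O(p/L)\qquad\text{and}\qquad\gamma((C\cap H)_\lambda\setminus K)=O(q/L).
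$$
\end{lem}
\begin{proof}
We have $p/2\leq Y\leq2p$. So, allowing for estimation error, every deleted entry had cost at least $Y/(2LM)$ when deleted, and every remaining entry has cost at most $2Y/(LM)$. The final costs add up to $\E[f\one_{x\notin H}]$. Hence $\gamma(P\setminus H)\leq2Y/L+\eta=O(p/L)$, which is the first assertion.

For the second, the idea is that $K$ looks like a single halfspace near the points lying directly above a facet of $K_{\lambda/2}$. Let $\ell_j(x)=a_j\cdot x-b_j\leq 0$ be the constraints of $K$, and put
$$
F_j=\{x\in C_\lambda\cap K_{\lambda/2}:\ell_j(x)=-\lambda/2\},\qquad
S_j=\{x+ta_j:x\in F_j,\ \lambda/2-\sigma\leq t\leq\lambda/2\}.
$$
The $F_j$ with $|b_j|>L^2$ have total area at most $\xi$. We consider $S_j$ only for the other indices. For these, $\area(F_j)=O(\gamma(S_j)/\sigma)$, since $\lambda L^2\leq1$. As $1-a_i\cdot a_j=|a_i-a_j|^2/2$, every $x\in S_j$ satisfies
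\begin{equation}\label{flatEqn}
x\in C_{\lambda/2},\qquad-\sigma\leq\ell_j(x)\leq0,\qquad\ell_i(x)\leq\ell_j(x)-\frac\lambda8|a_i-a_j|^2\ \text{ for all }i.
\end{equation}
In particular, the $S_j$ are disjoint.

Call a point $x$ \emph{typical} if $|e\cdot x|\leq L^2$ whenever $e$ is a unit normal of $C$ or $K$, or a normalized difference of two normals of $K$. Let $B$ be the set of $x$ that are not typical, or have $T_\sigma|f-\one_P|(x)>\theta^2$, or have $|\nabla\tilde g(x)-\nabla g(x)|>1$. By Markov's inequality,
$$
\gamma(B)\leq\eta/\theta^2+2\xi=O(\sigma\delta/L).
$$

\begin{claim}
If $x\in S_j\setminus B$, then the vector $v$ computed from $x$ satisfies $|v-a_j|=O(\theta)$. Moreover, $T_\sigma f(x)$ and $T_\sigma(\one_C-f)(x)$ are both at least $1/100$.
\end{claim}
\begin{proof}
Let $x'=\rho x+\sigma Z$. Except with probability $\xi$, the point $Z$ is typical. In that case $|e\cdot(x'-x)|\leq2\sigma L^2$ for each of the vectors $e$ above. By \eqref{flatEqn}, we then have $x'\in C$, and for all $i$,
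$$
\ell_i(x')-\ell_j(x')\leq-\frac\lambda8|a_i-a_j|^2+2\sigma L^2|a_i-a_j|\leq\frac{8\sigma^2L^4}{\lambda}.
$$
So $x'\in P$ if and only if $\ell_j(x')\leq0$, unless $\ell_j(x')$ falls in an interval of length $8\sigma^2L^4/\lambda$. That has probability $O(\sigma L^4/\lambda)=O(\theta^2)$. Since $x\notin B$, we conclude that
$$
\E\left|f(x')-\one_{\ell_j(x')\leq0}\right|=O(\theta^2).
$$
The event $\ell_j(x')\leq0$ is the event $a_j\cdot Z\leq z$, where $z=-\ell_j(\rho x)/\sigma\in[-2,2]$. This proves the second statement. By \eqref{gradEqn} and Cauchy--Schwarz, $(\sigma/\rho)\nabla g(x)$ is within $O(\theta)$ of $\E[\one_{a_j\cdot Z\leq z}Z]=-\varphi(z)a_j$. Since $\sigma\leq\theta$, the same holds for $\tilde g$, and the first statement follows.
\end{proof}

For each anchor in $S_j\setminus B$, choose one of its entries with $b_j+\lambda/8\leq t\leq b_j+\lambda/4$, and call it \emph{good for $j$}. Since $\lambda/\theta=L^3$, there is a set of measure at most $\xi$ outside which $|(v-a_j)\cdot x|\leq\lambda/8$ for all good entries at once. Outside this set, an entry that is good for $j$ satisfies
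\begin{equation}\label{goodEqn}
x\in K\ \Rightarrow\ v\cdot x\leq t,\qquad\qquad v\cdot x\leq t-\lambda\ \Rightarrow\ \ell_j(x)\leq-\lambda/2 .
\end{equation}

Few good entries are deleted. By \eqref{goodEqn}, the integral of $f$ over the points excluded by some good entry is at most $\eta+\xi$. Each deletion of an entry that excludes $x$ lowers $N(x)$ by one. So the costs of the deleted good entries, each taken at the time of its deletion, add up to at most $(\eta+\xi)(1+1/2+\cdots+1/M)$. The number of such entries is therefore
$$
O\left((\eta+\xi)L\cdot LM/Y\right)=O(\sigma^2L^4J/\lambda)=O(\sigma J/L).
$$

The two groups of anchors have densities proportional to $T_\sigma f$ and $T_\sigma(\one_C-f)$ with respect to $\gamma$. One of the two normalizing constants is at most $\delta+\eta\leq2\delta$. Let $s_j=\gamma(S_j\setminus B)$. By the claim, the expected number of good entries for $j$ is at least $Js_j/(200\delta)$. By a Chernoff bound, with high probability every $j$ with $s_j\geq\sigma\delta/(kL)$ has at least $Js_j/(400\delta)$ of them.

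Say that $j$ is \emph{caught} if some good entry for $j$ is never deleted. By the last two paragraphs, the $s_j$ of the uncaught indices add up to $O(\sigma\delta/L)$. Adding $\gamma(B)$ and dividing by $\sigma$, we find that
$$
\sum_{j\text{ not caught}}\area(F_j)=O(\delta/L).
$$

Let $D$ be the convex set of $x\in C_\lambda$ with $\ell_j(x)\leq-\lambda/2$ for all caught $j$. In the interior of $D$, the boundary of $K_{\lambda/2}$ is covered by the uncaught $F_j$. By (B), one of $D\cap K_{\lambda/2}$ and $D\setminus K_{\lambda/2}$ has measure $O(\delta/L)$. The first contains $P_\lambda$, which has measure at least $\delta/2$, so it must be the second. Finally, \eqref{goodEqn} shows that $(C\cap H)_\lambda\subset D$ up to measure $\xi$.
\end{proof}

\subsection*{The algorithm}

The procedure $\textsc{Learn}(r)$ takes a node and an integer $r\geq0$. It always runs polynomial regression. If $r>0$, it also computes $W$ and $H$, and forms three more hypotheses.
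\begin{itemize}
\item \emph{Conditioning on $W$.} Cover the cube $[-L^2,L^2]^{\dim W}\subset W$ by a grid of boxes of side $\xi^2$. Each box, with center $z$, gives a child node in $W^\perp$. Its polytope is the slice of $C$ at $z$. Its examples are those whose component in $W$ lies in the box, projected to $W^\perp$. Run $\textsc{Learn}(r-1)$ on each child. Classify a point using the child of its box, and predict $0$ outside the boxes.
\item \emph{Cutting}, once with \emph{core} $C_\lambda$ and once with core $(C\cap H)_\lambda$. Let $I_1,\ldots,I_s$ be the halfspaces defining the core. Up to null sets, $C$ is partitioned into the core and the \emph{cells} $C\cap I_1\cap\cdots\cap I_{i-1}\cap\overline{I_i^c}$. Each part gives a child with the same source of examples. Run $\textsc{Learn}(r-1)$ on each child, and use the result on its part.
\end{itemize}
The procedure estimates the error of each hypothesis to within $\xi$ and returns the best one. The whole algorithm is $\textsc{Learn}(R)$ with $C=\R^n$. For the analysis, a child formed by conditioning inherits the slice of $K$ at $z$, and a child formed by cutting inherits $K$ itself.

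\begin{proof}[Proof of Theorem \ref{mainThm}]
We start with the running time. A shifted constraint of $C$ makes the original one redundant, so a child has at most $M+1$ more constraints than its parent. Thus every polytope above uses at most $k(L/\mu)^{100}\leq m$ halfspaces, and a cut has at most $m$ parts. A conditioning step has $\exp(O(L^8/\mu^2))$ boxes. In total there are $\exp(O(L^{10}/\mu^2))$ nodes. Each box has measure at least $\exp(-\poly(L/\mu))$, so the examples at every node can be produced by rejection sampling. The total time is $n^{\poly(L/\mu)}$.

Fix $K$ at the root with error at most $\opt+\epsilon/4$. By a union bound, with probability at least $9/10$ all of the high probability events hold at all nodes. We assume this from now on. We measure progress by
$$
\Psi=p^{1/2-1/L}q^{1/2}.
$$
The function $\sqrt{pq}$ is the splitting criterion of Kearns and Mansour \cite{km}. The extra factor $p^{-1/L}$ rewards conditioning on a thin direction, while a split into $m$ parts costs only a factor $m^{1/L}=e$.

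\begin{claim}
For $0\leq r\leq R$, the hypothesis returned by $\textsc{Learn}(r)$ satisfies
$$
\err_C(h)\leq(1+\mu+r\mu/R)\,\eta+e^{-r/(2L)}\Psi+(2m)^{r+1}\xi .
$$
\end{claim}

At the root $\Psi\leq1$, so the claim gives error at most $(1+2\mu)\eta+e^{-L/2}+e^{-L}\leq(1+2\mu)\opt+\epsilon$. We prove the claim by induction on $r$. In each case below, the last term absorbs the last terms of the children and any further error of size $O(\xi)$.

\medskip
\noindent\textbf{Case 1:} A constant hypothesis suffices.

By \eqref{regEqn}, regression does as well as either constant, up to $O(\xi)$. The better constant has error at most $\eta+\delta$, and $\delta\leq\sqrt{pq}=p^{1/L}\Psi$. This settles $r=0$. If $p<e^{-L^2}$ or $q<e^{-2L}p$, then $\delta\leq e^{-L}\Psi$, and we are done for every $r$. The constant $0$ has error $Y$. This is at most $\eta$ if $\E[f\one_P]\leq p/2$, and at most $(1+\mu)\eta$ if $p\leq\mu\eta$.

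In the remaining cases we may therefore assume that
$$
r>0,\qquad p\geq e^{-L^2},\qquad\delta\geq e^{-2L^2},\qquad\E[f\one_P]\geq p/2,\qquad Y\leq p+\eta\leq2p/\mu .
$$

\noindent\textbf{Case 2:} $P$ is thin.

Consider conditioning on $W$. Round the component of $x$ in $W$ to the center of its box. Except with probability $\xi$, this is defined and does not change membership in any halfspace of $C$ or $K$. Hence the error of the combined hypothesis is at most $\xi$ plus the sum of the errors of the children, weighted by the measures of their boxes. In the same way, the weighted sum of their values of $\eta$ is at most $\eta+\xi$.

For $z\in W$, let $\bar p(z)$ and $\bar q(z)$ be the values of $p$ and $q$ at the child whose box contains $z$, and set both to $0$ outside the boxes. Then $\E|\bar p(z)-p(z)|\leq\xi$ and $\E[\bar q]\leq q+\xi$. By Lemma \ref{thinLem}, $\E\sqrt{\bar p}\leq0.6\sqrt p+\sqrt\xi\leq0.65\sqrt p$. H\"older's inequality now bounds the weighted sum of the children's potentials:
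$$
\E\left[\bar p^{\,1/2-1/L}\bar q^{\,1/2}\right]\leq(\E[\bar p])^{1/2-2/L}\left(\E\sqrt{\bar p}\right)^{2/L}(\E[\bar q])^{1/2}\leq(1+\xi/\delta)\,0.65^{2/L}\,\Psi\leq e^{-1/(2L)}\Psi .
$$
The claim follows from the inductive hypothesis.

\medskip
From now on $P$ is not thin. Then every polytope $P'\subset P$ with $\gamma(P')\geq0.9p$ has depth at least $w$. Otherwise some constraint of $P'$ would have mean slack less than $w$ on $P'$. By Markov's inequality, a slab of width $10w$ would then meet $P$ in measure at least $0.81p$. If $P'$ has at most $m$ constraints, Proposition \ref{mainProp} with $d=L^2+1$ gives
\begin{equation}\label{shrinkEqn}
\gamma(P'_\lambda)\geq\gamma(P')\exp(-O(\lambda L^3/w))=(1-O(1/L))\,\gamma(P').
\end{equation}
We also note what happens if the core of a cut contains all but $O(p/L)$ of $P$. Let $p_i,q_i,\Psi_i$ be the values at the cells. By H\"older's inequality,
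\begin{equation}\label{cellEqn}
\sum_i\Psi_i\leq m^{1/L}\Big(\sum_ip_i\Big)^{1/2-1/L}\Big(\sum_iq_i\Big)^{1/2}\leq\Psi/4 .
\end{equation}

\noindent\textbf{Case 3:} $P$ is not thin and $\eta\leq\sigma^2\delta$.

Consider the cut with core $(C\cap H)_\lambda$. By \eqref{shrinkEqn} with $P'=P$, Lemma \ref{facetLem} applies. Hence $\gamma(P\cap H)=(1-O(1/L))p$, and we may use \eqref{shrinkEqn} again with $P'=P\cap H$. The core contains $(P\cap H)_\lambda$, so \eqref{cellEqn} holds. By the second assertion of Lemma \ref{facetLem}, the potential of the core is also at most $\Psi/4$. Thus the potentials of the children add up to at most $\Psi/2$, while their values of $\eta$ add up to $\eta$. The claim follows from the inductive hypothesis.

\medskip
\noindent\textbf{Case 4:} $P$ is not thin and $\eta>\sigma^2\delta$.

Consider the cut with core $C_\lambda$. The core contains $P_\lambda$, so \eqref{cellEqn} holds, and we apply the inductive hypothesis to the cells. On the core, the recursive call does as well as regression, up to $O(\xi)$.

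There is a set $A$ that agrees with $K$ on $C_\lambda$ and has $\Gamma(A)=O(\delta/\lambda)$. If $p\leq q$, take $A=P$, for which Theorem \ref{areaThm} gives $\Gamma(P)=O(pL^3/w)$. If $q<p$, take the complement of the set $C_t\setminus K$ from Lemma \ref{outsideLem}.

Let $u$ be the Hermite expansion of $T_{\sigma^3}\one_A$, truncated at degree $\lceil6L^3/\sigma^6\rceil$. The truncation changes this function by at most $\xi$ in $L^2$. By (C) and the assumption $\eta>\sigma^2\delta$,
$$
\E|u-\one_A|\leq O(\sigma^3\delta/\lambda)+\xi\leq O(\sigma/\lambda)\,\eta+\xi\leq\mu\eta/R+\xi .
$$
By \eqref{regEqn}, the error on the core exceeds that of $\one_K$ by at most $\mu\eta/R+O(\xi)$. Adding the bounds for the cells proves the claim, and with it the theorem.
\end{proof}

\end{document}
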